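# HORN AXIOMS FOR d-SEPARATION NEED EXPONENTIALLY MANY ANTECEDENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that reasons about relevance should be able to derive the independencies that follow from those it is given. Geiger proved that no finite set of Horn axioms does this for Directed Acyclic Graphs (DAGs). His proof shows that, on $n\ge 8$ variables, some axiom needs $n-1$ antecedents.

We raise this bound to $\binom{n-2}{\lfloor n/2\rfloor}$, which is of order $2^n/\sqrt n$, and prove that $O(2^n/n^{1/3})$ antecedents suffice. The required number is therefore $2^{n-\Theta(\log n)}$, with or without hidden nodes. We determine it up to a constant factor, as $\Theta(2^n/\sqrt n)$, in two cases: for DAGs when the statements to be derived have at most $\sqrt n$ conditioning variables, and for undirected graphs without restriction. The second case gives a negative answer to Geiger's question on Horn axioms for undirected graphs. We also show that doubly exponentially many Horn rules are needed, and that the lower bound on antecedents extends to disjunctive axioms whose variables all range over sets.

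## 1. INTRODUCTION

Knowledge about relevance usually arrives in pieces. An expert may state that certain variables are irrelevant to one another once others are known, without supplying the graph that accounts for these statements. We would then like to find every further statement that holds in all graphs consistent with the testimony. The simplest tool for this task is a *Horn axiom*, which produces one new statement from several established ones and requires no reasoning by cases. The number of statements it consumes is its *arity*.

The main theorem of [Geiger 1988] (Theorem 7 there) says that no finite set of Horn axioms derives all consequences for DAGs. Its proof exhibits, for $n\ge 8$, an irreducible axiom on $n$ variables with $n-1$ antecedents. Comparable theorems are known for embedded multivalued dependencies ([Parker & Parsaye 1980], [Sagiv & Walecka 1982]), for probabilistic independence ([Studený 1992]) and for Gaussian independence ([Sullivant 2009]). Those proofs also use cyclic families whose size is linear in the number of variables.

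A different negative result appears in [Studený 2005, Remark 3.5] and [Li 2008]. The class of DAG models is not closed under removal of variables, so no set of Horn or disjunctive axioms defines it exactly. That result concerns the definition of the class and gives no bound on the arity needed for deriving consequences. For undirected graphs, finite complete systems are known ([Pearl & Paz 1986], [Azimipour & Naumov 2019]), but they contain a disjunctive transitivity axiom. Geiger asked whether finitely many Horn axioms can derive all single consequences in that case.

A linear bound leaves room for a usable Horn calculus, namely an infinite but regular list of short axioms. We know of no earlier superlinear bound for either kind of graph. This paper shows that the required arity is within a polynomial factor of $2^n$. On 30 variables, for example, the lower bound rises from 29 antecedents to 37,442,160. The axioms responsible express a pigeonhole principle: the two halves of a path compete for the same nodes.

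Section 2 reviews dependency graphs. Section 3 defines the quantities to be estimated. Section 4 proves the lower bound and Section 5 the upper bounds. Section 6 counts the rules that are needed and treats disjunctive axioms. Section 7 lists the results and the remaining gap.

## 2. DEPENDENCY GRAPHS

Let $U$ be a set of $n$ variables. A *statement* over $U$ is an expression $I(X,Z,Y)$, where $X,Y,Z$ are disjoint subsets of $U$ and $X,Y$ are nonempty. We call $Z$ its *conditioning set*, and we identify $I(X,Z,Y)$ with $I(Y,Z,X)$. Expressions with $X$ or $Y$ empty are always true and are ignored. A statement is *elementary* if $X$ and $Y$ are singletons. The *components* of $I(X,Z,Y)$ are the statements $I(x,Z,y)$ with $x\in X$ and $y\in Y$.

**Definition:** An undirected graph satisfies $I(X,Z,Y)$ if every path from $X$ to $Y$ meets $Z$. A DAG satisfies $I(X,Z,Y)$ if no path from $X$ to $Y$ is *connecting* given $Z$. A path, whose links may be traversed in either direction, is connecting if each of its head-to-head nodes is in $Z$ or has a descendant in $Z$, and its other nodes are outside $Z$. This criterion is *d-separation* ([Pearl 1988]).

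We consider three classes of models over $U$:

- **UGD** models, given by undirected graphs with node set $U$;
- **DAGD** models, given by DAGs with node set $U$;
- **HDAGD** models, given by DAGs whose node set is any finite superset of $U$. The additional nodes are *hidden*.

In each class a statement holds iff all its components hold. Equivalently, the following axiom is valid. Its two directions are *decomposition* and *composition*:

$$I(X,Z,Y\cup Y')\iff I(X,Z,Y)\ \&\ I(X,Z,Y'). \tag{1}$$

**Definition:** A *chain* is a graph consisting of one simple path and any number of isolated nodes.

If the path is directed from one end to the other, it has no head-to-head node, and d-separation coincides with undirected separation. Chains therefore belong to all three classes.

Section 5 uses two known facts. A *walk* is a sequence of nodes, with repetitions allowed, in which consecutive nodes are linked. An interior position of a walk in a DAG is *head-to-head* if the links on both sides point into it. The walk is *active* given $Z$ if its head-to-head positions hold nodes of $Z$ and all its other positions hold nodes outside $Z$.

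**Theorem 1:** ([Studený & Bouckaert 1998]; see also [Sadeghi 2017, Section 2.3]) A DAG violates $I(x,Z,y)$ iff some walk between $x$ and $y$ is active given $Z$.

**Theorem 2:** ([Geiger & Pearl 1988], [Meek 1995]) For every DAG there are finite-valued random variables, indexed by its nodes, whose conditional independencies are exactly the statements that the DAG satisfies.

We also note that deleting links, from either kind of graph, preserves every statement that the graph satisfies.

## 3. COMPLETENESS AND ARITY

Fix one of the three classes and call it $\mathbf M$. We write $\Sigma\models\sigma$, and call $\sigma$ a *consequence* of $\Sigma$, if every model of $\mathbf M$ that satisfies all statements in $\Sigma$ satisfies $\sigma$.

**Definition:** A *Horn rule* of *arity* $k$ is an implication $\tau_1\ \&\cdots\&\ \tau_k\Rightarrow\tau$ between statements. It is *sound* if $\{\tau_1,\dots,\tau_k\}\models\tau$. A *derivation* from $\Sigma$ is a sequence of statements, each of which belongs to $\Sigma$ or follows from earlier ones by a rule. A set of sound rules is *weakly complete* over $U$ if it derives $\sigma$ from $\Sigma$ whenever $\Sigma$ and $\sigma$ are over $U$ and $\Sigma\models\sigma$.

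A *Horn axiom* is a pattern that stands for all its instances, each of which is a Horn rule. An instance has no more antecedents than its pattern. A lower bound on the arity of rules is thus a lower bound on the arity of axioms.

**Definition:** The *Horn arity* $h_{\mathbf M}(n)$ is the least $k$ such that the sound rules over $U$ of arity at most $k$ are weakly complete. The *Horn size* $r_{\mathbf M}(n)$ is the least number of rules over $U$ in a weakly complete set.

Both numbers are finite for each $n$. A finite set of Horn axioms that is weakly complete over every $U$ would make $h_{\mathbf M}$ bounded. In this notation, the proof in [Geiger 1988] gives $h_{\mathrm{DAGD}}(n)\ge n-1$ for $n\ge 8$.

## 4. THE EXPONENTIAL INCOMPLETENESS THEOREM

The proof rests on two lemmas. Lemma 3 attaches a sound rule to each nontrivial family of sets closed under supersets. Lemma 4 shows that any derivation of this rule has a single step whose antecedents mention every minimal member of the family. The theorem follows by choosing a family with many minimal members.

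Let $n\ge5$ and write $U=V\cup\{a,m,b\}$, where $|V|=n-3$. A family $\mathcal F$ of subsets of $V$ is *admissible* if it is closed under supersets, contains $V$, and does not contain $\emptyset$. Its *dual* is

$$\mathcal F^*=\{Z\subseteq V:\ V\setminus Z\notin\mathcal F\}.$$

This is the usual duality of monotone Boolean functions, or of blocking families ([Edmonds & Fulkerson 1970]). The dual is admissible and $\mathcal F^{**}=\mathcal F$. Whenever $V$ is the disjoint union of $V_1$ and $V_2$,

$$\text{exactly one of }\ V_2\in\mathcal F\ \text{ and }\ V_1\in\mathcal F^*\ \text{ holds.} \tag{2}$$

We write $\min\mathcal F$ for the family of inclusion-minimal members of $\mathcal F$, and we put

$$S(\mathcal F)=\{I(a,m,b)\}\ \cup\ \{I(a,Z,m):Z\in\mathcal F\}\ \cup\ \{I(m,Z,b):Z\in\mathcal F^*\}.$$

**Lemma 3:** Let $\mathcal F$ be admissible. Every undirected graph and every DAG that satisfies $S(\mathcal F)$ satisfies $I(a,\emptyset,b)$, whether or not it has nodes outside $U$.

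**Proof:** Suppose $S(\mathcal F)$ holds and $I(a,\emptyset,b)$ fails. Then $a$ and $b$ are joined by a path with no head-to-head node. Since $I(a,m,b)$ holds, $m$ lies on this path. Let $V_2$ be the set of nodes of $V$ that lie on it between $m$ and $b$, and let $V_1=V\setminus V_2$.

The part of the path from $a$ to $m$ avoids $V_2$, so $I(a,V_2,m)$ fails. The part from $m$ to $b$ avoids $V_1$, so $I(m,V_1,b)$ fails. By (2), one of these two statements belongs to $S(\mathcal F)$, a contradiction. □

**Example:** Let $V=\{u,v\}$ and $\mathcal F=\{V\}$. Then $\mathcal F^*$ consists of all nonempty subsets of $V$. The statements $I(m,u,b)$ and $I(m,v,b)$ force both $u$ and $v$ onto the second half of the path, while $I(a,\{u,v\},m)$ demands one of them for the first half.

The next lemma allows the derivation to mention additional variables.

**Lemma 4:** Let $\mathcal F$ be admissible and let $U'\supseteq U$ be finite. Consider a derivation of $I(a,\emptyset,b)$ from $S(\mathcal F)$ by Horn rules over $U'$, each valid in all chains on $U'$. For a rule $\rho$, put

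$$\mathcal T_a(\rho)=\{Z\cap V:\ I(a,Z,m)\text{ is a component of an antecedent of }\rho\},$$
$$\mathcal T_b(\rho)=\{Z\cap V:\ I(m,Z,b)\text{ is a component of an antecedent of }\rho\}.$$

Then the derivation uses a rule $\rho$ such that

$$\min\mathcal F\subseteq\mathcal T_a(\rho)\subseteq\mathcal F\qquad\text{and}\qquad\min\mathcal F^*\subseteq\mathcal T_b(\rho)\subseteq\mathcal F^*. \tag{3}$$

**Proof:** Call a chain on $U'$ *good* if it satisfies $S(\mathcal F)$. By induction, every statement $I(X,Z,Y)$ of the derivation holds in every good chain. This restricts its form in three ways.

(i) $X\cup Y\subseteq\{a,m,b\}$. Otherwise some component $I(x,Z,y)$ has $x$ or $y$ outside $\{a,m,b\}$. The chain whose only link joins $x$ and $y$ violates this component. It is good, because it connects no two of $a,m,b$.

(ii) If $I(a,Z,m)$ is a component, then $Z\cap V\in\mathcal F$. Otherwise take a chain from $a$ to $m$ whose interior is $V\setminus Z$. It violates $I(a,Z,m)$. No member of $\mathcal F$ is contained in $Z\cap V$, so each member of $\mathcal F$ meets this interior. Since $b$ is isolated, the chain is good.

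(iii) If $I(m,Z,b)$ is a component, then $Z\cap V\in\mathcal F^*$. The proof is symmetric to that of (ii).

Call a statement *exposed* if its conditioning set is disjoint from $U$. No member of $S(\mathcal F)$ is exposed, and $I(a,\emptyset,b)$ is exposed. Let $\rho$ be the rule that produces the first exposed statement of the derivation. Neither $\mathcal F$ nor $\mathcal F^*$ contains $\emptyset$, so by (i)–(iii) the conclusion of $\rho$ is $I(a,Z_0,b)$ for some $Z_0$ disjoint from $U$. No antecedent of $\rho$ is exposed. The inclusions $\mathcal T_a(\rho)\subseteq\mathcal F$ and $\mathcal T_b(\rho)\subseteq\mathcal F^*$ follow from (ii) and (iii).

Now let $V_2\in\min\mathcal F$ and $V_1=V\setminus V_2$. Take a chain that visits $a$, the nodes of $V_1$, $m$, the nodes of $V_2$, and $b$, in this order. It violates the conclusion of $\rho$. Hence it violates a component $I(x,Z,y)$ of some antecedent. By (i) there are three cases.

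*Case 1:* $\{x,y\}=\{a,b\}$. The antecedent is not exposed, so $Z$ contains a node of $V\cup\{m\}$. That node blocks the chain, so this case cannot occur.

*Case 2:* $\{x,y\}=\{m,b\}$. Then $Z\cap V\subseteq V_1$, and (iii) gives $V_1\in\mathcal F^*$. This contradicts (2).

*Case 3:* $\{x,y\}=\{a,m\}$. Then $Z\cap V\subseteq V_2$. By (ii) and the minimality of $V_2$, we have $Z\cap V=V_2$.

Thus $V_2\in\mathcal T_a(\rho)$. Exchanging $a$ with $b$ and $\mathcal F$ with $\mathcal F^*$ gives the remaining inclusion for the same rule $\rho$. □

To apply the lemmas, put $s=\lfloor n/2\rfloor$, so that $1\le s\le n-3$. Let $\mathcal F$ consist of the subsets of $V$ with at least $s$ elements. Then $\mathcal F^*$ consists of those with at least $n-2-s$ elements. Since $n-2-s<s$, the families $\min\mathcal F$ and $\min\mathcal F^*$ are disjoint.

By Lemma 3, a weakly complete set derives $I(a,\emptyset,b)$ from $S(\mathcal F)$. Its rules are valid in chains, so Lemma 4 applies. Each antecedent has only one conditioning set. By (3), the arity of $\rho$ is therefore at least

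$$\binom{n-3}{s}+\binom{n-3}{n-2-s}=\binom{n-3}{s}+\binom{n-3}{s-1}=\binom{n-2}{s}.$$

This establishes the main theorem.

**Theorem 5:** Let $n\ge5$, and let $\mathbf M$ be DAGD, HDAGD or UGD. Every weakly complete set of Horn rules for $\mathbf M$ on $n$ variables contains a rule with at least

$$\binom{n-2}{\lfloor n/2\rfloor}=(1+o(1))\,\frac{2^n}{\sqrt{8\pi n}}$$

antecedents. This remains true if only consequences of the form $I(a,\emptyset,b)$ must be derived, and if derivations may mention additional variables. In particular, no finite set of Horn axioms is weakly complete for UGD models over every $U$.

**Remark:** The only counterexamples used were chains. The theorem therefore holds for every class of DAGs or undirected graphs that contains the chains, such as forests, polytrees and chordal graphs.

## 5. HOW MANY ANTECEDENTS SUFFICE

We now bound the size of an inclusion-minimal set of elementary statements that implies a statement $I(a,W,b)$. Each member of such a set has a graph that violates it and satisfies all the other members. Lemmas 6 and 7 simplify these graphs. Lemma 8 shows that suitable subfamilies of them yield linearly independent entropy functions. Lemma 9 turns this into a count.

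The first lemma is a variant of the reduction used in [Geiger & Pearl 1988] to prove the completeness of d-separation. We prove the form that we need.

**Lemma 6:** Let a DAG violate $I(a,W,b)$. By deleting links one can obtain a DAG that still violates it, in which no node of $W$ has a child and at most $|W|$ nodes have more than one parent.

**Proof:** A walk that is active given $W$ uses no link leaving $W$, so we first delete all such links. In the resulting DAG, let $\mathrm{An}(u)$ be the set of ancestors of $u$, including $u$. Consider sequences

$$a=u_0,\ u_1,\dots,u_\ell,\ u_{\ell+1}=b$$

with $u_1,\dots,u_\ell\in W$ and $\mathrm{An}(u_i)\cap\mathrm{An}(u_{i+1})\ne\emptyset$ for $0\le i\le \ell$. The head-to-head positions of an active walk supply such a sequence. Choose one with $\ell$ least. Then

$$\mathrm{An}(u_i)\cap\mathrm{An}(u_j)=\emptyset\quad\text{whenever }|i-j|\ge2. \tag{4}$$

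The $u_i$ are also distinct, so $\ell\le|W|$.

Let $t_i$ be the last node of $\mathrm{An}(u_i)\cap\mathrm{An}(u_{i+1})$ in a fixed topological order. For $1\le i\le\ell$, choose directed paths from $t_{i-1}$ and from $t_i$ to $u_i$ that coincide once they meet, and let $K_i$ be their union. At most one node has two parents in $K_i$. Let $K_0$ be a directed path from $t_0$ to $a$, and $K_{\ell+1}$ one from $t_\ell$ to $b$; these two paths may have length zero. Delete every link outside the $K_i$.

We claim that a node $v$ entered by a link of $K_i$ lies in no $\mathrm{An}(u_j)$ with $j\ne i$. By (4) and symmetry it suffices to exclude $j=i+1$, so suppose $v\in\mathrm{An}(u_{i+1})$. The node $v$ is a proper descendant of $t_i$ or of $t_{i-1}$. The first possibility contradicts the choice of $t_i$. The second puts $t_{i-1}$ in $\mathrm{An}(u_{i-1})\cap\mathrm{An}(u_{i+1})$, contrary to (4). Hence all remaining links that enter a given node belong to one $K_i$, and at most $\ell$ nodes have more than one parent.

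Finally, each $t_i$ is an ancestor of two distinct nodes. It therefore has a child and lies outside $W$. Consider the walk that follows the chosen paths through $u_0,t_0,u_1,t_1,\dots,t_\ell,u_{\ell+1}$. It is head-to-head exactly at $u_1,\dots,u_\ell$. Its other interior nodes have children, so they lie outside $W$. The walk is thus active given $W$. □

**Definition:** Let $W\subseteq U$ and let $k\ge0$ be an integer. A *$(W,k)$-system* consists of elementary statements $\tau_i=I(x_i,Z_i,y_i)$ over $U$ and DAGs $H_i$ whose node sets contain $U$, for $1\le i\le N$, such that:

(a) $H_i$ violates $\tau_i$ and satisfies $\tau_j$ for every $j\ne i$;

(b) no node of $W$ has a child in $H_i$;

(c) at most $k$ nodes of $Z_i$ are non-isolated in $H_i$.

**Lemma 7:** Let $\Sigma=\{\tau_1,\dots,\tau_N\}$ be an inclusion-minimal set of elementary statements with $\Sigma\models I(a,W,b)$. For DAGD and HDAGD models, its members are the statements of a $(W,|W|)$-system. For UGD models, they are the statements of an $(\emptyset,0)$-system.

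**Proof:** By minimality, some graph $D_i$ of the class satisfies $\Sigma\setminus\{\tau_i\}$ and violates $I(a,W,b)$. In the directed cases we apply Lemma 6 to $D_i$, which preserves both properties and membership in the class. Since $\Sigma\models I(a,W,b)$, the graph $D_i$ must violate $\tau_i$.

In the directed cases, choose a path of $D_i$ that connects $x_i$ and $y_i$ given $Z_i$. Each head-to-head node of this path has two parents, so there are at most $|W|$ of them. From each one choose a directed path, possibly of length zero, that ends at its first node in $Z_i$. Obtain $H_i$ by deleting all links outside the connecting path and these directed paths. Conditions (a) and (b) hold. Every non-isolated node of $Z_i$ is the end of one of the directed paths, which gives (c).

In the undirected case, keep only a path from $x_i$ to $y_i$ that avoids $Z_i$, and direct the resulting chain. □

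Fix a $(W,k)$-system and a set $G\subseteq U$ of size $g\ge1$. Let $J_G$ be the set of indices $i$ with $x_i,y_i\notin G$. For $i\in J_G$ define

$$Q_i=(G\cap W\cap Z_i)\ \cup\ \bigl(G\setminus(W\cup Z_i)\bigr),$$
$$E_i=\{v\in(G\cap Z_i)\setminus W:\ v\text{ is not isolated in }H_i\}.$$

Then $E_i\cap Q_i=\emptyset$ and $|E_i|\le k$. Enlarging $Q_i$ corresponds to adding nodes of $W$ to the conditioning set and removing other nodes from it. The next proof shows that such a change keeps the active walks of $H_i$ active, provided no node of $E_i$ is removed. It also treats independency statements as linear functionals on set functions, an idea taken from [Studený 2005].

**Lemma 8:** Let $J\subseteq J_G$. Suppose that any two of the sets $Q_j$, $j\in J$, are comparable under inclusion, and that $E_i\cap Q_j=\emptyset$ for all $i,j\in J$. Then $|J|\le2^{n-g}$.

**Proof:** Order $J$ so that $Q_i\subseteq Q_j$ when $i<j$. Put $P_i=Z_i\cap G$ and $T_i=Z_i\setminus G$. We claim that

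$$H_i\ \text{ satisfies }\ I(x_j,\,T_j\cup P_i,\,y_j)\quad\text{whenever } i<j. \tag{5}$$

Otherwise $H_i$ has a walk between $x_j$ and $y_j$ that is active given $T_j\cup P_i$. We show that it is also active given $Z_j=T_j\cup P_j$. The two conditioning sets agree outside $G$, so we need only examine a position holding a node $v\in G$. Such a position is interior.

*Case 1:* The position is head-to-head, so $v\in Z_i$. If $v\in W$, then $v\in Q_i\subseteq Q_j$, which gives $v\in Z_j$. If $v\notin W$, then $v\in E_i$. Hence $v\notin Q_j$, which again gives $v\in Z_j$.

*Case 2:* The position is not head-to-head, so $v\notin Z_i$. Here $v$ has a child, and $v\notin W$ by (b). Thus $v\in Q_i\subseteq Q_j$, which gives $v\notin Z_j$.

So $H_i$ violates $\tau_j$, contrary to (a). This proves (5).

For each $i\in J$, take random variables for $H_i$ as in Theorem 2. For $T\subseteq U\setminus G$, let $f_i(T)$ be the joint Shannon entropy of the variables in $T\cup P_i$. For a real function $f$ on the subsets of $U\setminus G$, put

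$$\lambda_j(f)=f(T_j\cup\{x_j\})+f(T_j\cup\{y_j\})-f(T_j)-f(T_j\cup\{x_j,y_j\}).$$

The number $\lambda_j(f_i)$ is the conditional mutual information of $x_j$ and $y_j$ given $T_j\cup P_i$. It vanishes iff $H_i$ satisfies the corresponding statement. By (5) it is zero for $i<j$, and by (a) it is nonzero for $i=j$. The matrix $(\lambda_j(f_i))$ is thus triangular and nonsingular. Hence the $f_i$ are linearly independent, and they lie in a space of dimension $2^{n-g}$. □

The count uses random orderings, as in the proof of Sperner's theorem in [Lubell 1966].

**Lemma 9:** If all the sets $E_i$ are empty, then $|J_G|\le 2^n/\sqrt g$. In every case,

$$|J_G|\le 2^n\left(\frac4{\sqrt g}+\frac{16k+4}{g}\right).$$

**Proof:** Write $\beta_q=\binom gq$, with $\beta_q=0$ outside $0\le q\le g$. The largest value $\beta$ satisfies $\beta\le2^g/\sqrt g$. Order $G$ uniformly at random. The set $Q_i$ is an initial segment with probability $1/\beta_{|Q_i|}$.

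Suppose all $E_i$ are empty. The indices whose sets $Q_i$ are initial segments satisfy the hypothesis of Lemma 8. Taking expectations gives $|J_G|/\beta\le2^{n-g}$. This proves the first assertion, and also the second when $k=0$.

Now let $k\ge1$. Indices that share the same set $Q_i$ satisfy the hypothesis of Lemma 8. By Chebyshev's inequality, at most $4\cdot2^g/g$ subsets of $G$ have more than $3g/4$ elements. So at most $4\cdot2^n/g$ indices have $|Q_i|>3g/4$. We set these aside.

Put $t=\lceil g/(8k)\rceil$ and cut the integers into blocks of $t$ consecutive values. Fix a block $B$ and consider the remaining indices with $|Q_i|\in B$. Call such an index *caught* if $Q_i$ is an initial segment and none of the next $t-1$ elements belongs to $E_i$. Given that $Q_i$ is an initial segment, the second condition fails with probability at most

$$\frac{k(t-1)}{g-|Q_i|}\le\frac{g/8}{g/4}=\frac12 .$$

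Each index under consideration is therefore caught with probability at least $1/(2\max_{q\in B}\beta_q)$.

If $i$ and $j$ are both caught, then $Q_j$ is an initial segment of length at most $|Q_i|+t-1$, so it misses $E_i$. By Lemma 8, at most $2^{n-g}$ indices are caught. Taking expectations, the block accounts for at most $2\cdot2^{n-g}\max_{q\in B}\beta_q$ indices.

The maximum of $\beta_q$ on a block is at most its average on the block plus the difference between its largest and smallest values there. The averages sum to $2^g/t$. The differences sum to at most $2\beta$, because the sequence $\beta_q$ rises from $0$ to $\beta$ and then falls to $0$. Consequently

$$|J_G|\le\frac{4\cdot2^n}{g}+2\cdot2^{n-g}\left(\frac{2^g}{t}+2\beta\right)\le2^n\left(\frac4g+\frac{16k}{g}+\frac4{\sqrt g}\right).\qquad\square$$

**Theorem 10:** Let $n\ge5$. Let $\Sigma$ be an inclusion-minimal set of elementary statements over $U$ with $\Sigma\models I(a,W,b)$, and put $w=|W|$. For UGD models,

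$$|\Sigma|\le 7\cdot 2^n/\sqrt n. \tag{6.a}$$

For DAGD and HDAGD models,

$$|\Sigma|\le2^n\left(\frac{27}{\sqrt n}+\frac{240w+60}{n}\right), \tag{6.b}$$

$$|\Sigma|\le 7\cdot2^n/\sqrt w\qquad\text{if }w\ge3. \tag{6.c}$$

Consequently $h_{\mathrm{UGD}}(n)\le7\cdot2^n/\sqrt n$, and both $h_{\mathrm{DAGD}}(n)$ and $h_{\mathrm{HDAGD}}(n)$ are at most $327\cdot2^n/n^{1/3}$.

**Proof:** Take the system given by Lemma 7. If $G_1,G_2,G_3$ are disjoint, every pair $\{x_i,y_i\}$ misses one of them. Hence

$$|\Sigma|\le|J_{G_1}|+|J_{G_2}|+|J_{G_3}|.$$

First split $U$ into three parts of size at least $\lfloor n/3\rfloor\ge n/5$. For UGD models all $E_i$ are empty, and Lemma 9 gives (6.a), since $3\sqrt5<7$. For the directed classes, Lemma 9 with $k=w$ gives (6.b), since $12\sqrt5<27$.

If $w\ge3$, we may instead split $W$ into three parts of size at least $w/5$. When $G\subseteq W$, all $E_i$ are empty. This gives (6.c).

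Using (6.b) for $w\le n^{2/3}$ and (6.c) for $w>n^{2/3}$, we obtain $|\Sigma|\le327\cdot2^n/n^{1/3}$ for every $W$.

Finally, let $\Gamma\models\sigma$, where the statements need not be elementary. Derive all components of members of $\Gamma$ by decomposition. Each component of $\sigma$ is a consequence of a minimal set of these, so it follows by one sound rule within the stated bound. Then derive $\sigma$ by composition, which has arity two. □

Theorems 5 and 10 together give the following.

**Corollary 11:** The Horn arity of DAGD models and of HDAGD models is $2^{n-\Theta(\log n)}$. The Horn arity of UGD models is $\Theta(2^n/\sqrt n)$. For DAGD and HDAGD models, the least arity that derives all consequences with at most $\sqrt n$ conditioning variables is also $\Theta(2^n/\sqrt n)$.

In the last assertion the given statements are unrestricted. Its upper bound is (6.b), and its lower bound holds because the consequence in Theorem 5 has an empty conditioning set.

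## 6. EXTENSIONS OF THE EXPONENTIAL BOUND

Theorem 5 leaves two possible ways out. A calculus might manage with a small number of long axioms, or it might shorten its axioms by allowing disjunctive conclusions. We exclude the first, and we exclude the second for axioms that do not refer to single nodes.

**Theorem 12:** Let $n\ge5$, let $\mathbf M$ be DAGD, HDAGD or UGD, and put $c_n=\binom{n-3}{\lfloor(n-3)/2\rfloor}$. Then

$$c_n\ \le\ \log_2 r_{\mathbf M}(n)\ \le\ O\!\left(2^n\log n/n^{1/3}\right).$$

In particular, $r_{\mathbf M}(n)=2^{2^{n-\Theta(\log n)}}$.

**Proof:** Put $q=\lfloor(n-3)/2\rfloor$, so that $1\le q<|V|$. For any family $\mathcal B$ of $q$-element subsets of $V$, let

$$\mathcal F_{\mathcal B}=\mathcal B\cup\{Z\subseteq V:|Z|>q\}.$$

This family is admissible, and $\mathcal B\subseteq\min\mathcal F_{\mathcal B}$. By Lemmas 3 and 4, a weakly complete set contains a rule $\rho$ for which the $q$-element members of $\mathcal T_a(\rho)$ are exactly the members of $\mathcal B$. Different families $\mathcal B$ therefore require different rules, and there are $2^{c_n}$ families.

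For the upper bound we count the rules used in Theorem 10. There are at most $2\cdot5^n$ instances of decomposition and composition. Put $L=n^22^n$, which exceeds the number of elementary statements, and $K=\lfloor327\cdot2^n/n^{1/3}\rfloor$. For large $n$, the number of other rules is at most

$$L\sum_{j\le K}\binom Lj\le L\,(eL/K)^K=2^{O(K\log n)}.\qquad\square$$

**Remark:** Writing the rules as patterns does not remove this growth. An axiom with $v$ variables, ranging over pairwise disjoint sets or single nodes, has at most $(v+1)^n$ instances over $U$. Suppose the instances over $U$ of Horn axioms with $v_1,v_2,\dots$ such variables are weakly complete. Then $\sum_j(v_j+1)^n\ge2^{c_n}$, so $\sum_j(v_j+1)\ge2^{c_n/n}$. The total length of the axioms is thus doubly exponential in $n$.

**Definition:** A *set axiom* has the form

$$\tau_1\ \&\cdots\&\ \tau_k\Rightarrow\sigma_1\ or\ \cdots\ or\ \sigma_\ell ,$$

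where every argument of $I$ is a union of variables, and the variables range over arbitrary pairwise disjoint sets. It is *sound* for a kind of graph if all its instances hold in all graphs of that kind, of every size. A collection of set axioms *derives* $\sigma$ from $\Sigma$ if $\sigma$ belongs to every set of statements over $U$ that contains $\Sigma$ and satisfies all instances over $U$.

This notion of derivation allows unlimited reasoning by cases. The proof below uses the disjoint-union argument of [Geiger 1988, Lemmas 9 and 10], which in turn follows [Fagin 1980].

**Theorem 13:** Let $n\ge5$. Suppose a collection of sound set axioms derives all single consequences over $U$ for DAGD, HDAGD or UGD models. Then one of its axioms has at least $\binom{n-2}{\lfloor n/2\rfloor}$ antecedents, however many disjuncts are permitted.

**Proof:** We first show that each sound set axiom stays sound when all but one suitably chosen disjunct are deleted. Suppose not. Then for each $j$ there is a graph, with an assignment of the variables, that satisfies the antecedents and violates $\sigma_j$. Form the disjoint union of these graphs, and assign to each variable the union of its values. A statement holds in a disjoint union iff its restriction to each part holds in that part. The union therefore satisfies the antecedents and violates every $\sigma_j$, contrary to soundness.

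Replace each axiom by a sound Horn axiom obtained in this way. Let $\mathcal F$ be the family used for Theorem 5. The closure of $S(\mathcal F)$ under the new axioms satisfies all instances of the original ones. By Lemma 3 and the hypothesis, it contains $I(a,\emptyset,b)$. Lemma 4 and the count preceding Theorem 5 now give the bound. □

The restriction to set variables cannot be dropped for UGD models. The axioms of [Pearl & Paz 1986] are complete and have at most two antecedents each. The only disjunctive one is

$$I(X,Z,Y)\Rightarrow I(X,Z,\gamma)\ or\ I(\gamma,Z,Y),$$

where $\gamma$ ranges over single nodes. Replacing this one axiom by Horn axioms raises the arity from 2 to $\Theta(2^n/\sqrt n)$.

Set axioms also differ from the functional-restricted axioms of [Geiger 1988, Theorem 8], which may contain single-node variables. We make no claim about disjunctive axioms for DAGs that use such variables.

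## 7. CONCLUSIONS

For $n$ variables, we have proved the following:

1) Weakly complete Horn systems for DAGs, with or without hidden nodes, need arity $\Omega(2^n/n^{1/2})$, and arity $O(2^n/n^{1/3})$ suffices.

2) For DAG consequences with at most $\sqrt n$ conditioning variables, the required arity is $\Theta(2^n/\sqrt n)$.

3) For undirected graphs the required arity is $\Theta(2^n/\sqrt n)$. This settles the first open problem of [Geiger 1988] in the negative.

4) For each of the three classes, the least number of rules in a weakly complete Horn system is $2^{2^{n-\Theta(\log n)}}$.

5) The lower bound on arity persists for disjunctive axioms whose variables all range over sets.

We have not determined the exact order of the Horn arity for DAGs when all consequences must be derived. The bounds in the first result differ by a factor of order $n^{1/6}$. By Theorem 10, any growth beyond $2^n/\sqrt n$ would have to come from consequences whose conditioning sets are much larger than $\sqrt n$ and much smaller than $n$.
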